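# Efficiency of Random Measurements for Group Sparse Recovery in Arbitrary Decomposable Norms

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many random linear measurements are needed for instance optimal group sparse recovery when the approximation norm is an arbitrary decomposable norm and the constant may not depend on it. We show that the classical number $O(k\log n)$ is always enough. The encoder is a Gaussian matrix composed with a change of variables in each group. The decoder is one convex program followed by one matching pursuit step. For groups of size at most $\alpha$, the constant $1+\eta$ is reached with failure probability $p\ge e^{-k}$ from $O\big(\eta^{-1}(k\log n+\sqrt{k\alpha\log(1/p)})\big)$ measurements. A lower bound for all encoders and all decoders with group sparse output matches this, up to logarithmic factors and the trivial bound $n$.

**Keywords:** compressed sensing; group sparse; decomposable norm; instance optimality in probability; failure probability; $K$-convexity

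**MSC:** 41A65; 41A46; 46B06; 94A12

## 1. Introduction

A decoder is instance optimal if its error is bounded by a constant times the error of the best sparse approximation. In this article, we study the cost of this property for group sparse signals when every group carries its own norm. We begin with the setting and the known results.

Let $\mathcal G=\{G_1,\dots,G_g\}$ be a partition of $\{1,\dots,n\}$. Put $d_j:=|G_j|$ and $\alpha:=\max_j d_j$, and fix an integer $k$ with $\alpha\le k\le n$. Let GkS be the family of unions of groups having at most $k$ elements. A signal is group $k$-sparse if it is supported on a member of GkS. We write $x[j]\in\mathbb R^{d_j}$ for the part of $x$ in $G_j$, and $x_\Lambda$ for the vector that equals $x$ on $\Lambda$ and vanishes elsewhere. Throughout,
$$L:=\ln(2n),$$
and $c,C,C_0,C_1,\dots$ are positive absolute constants.

**Definition 1.** *A norm $\|\cdot\|_A$ on $\mathbb R^n$ is decomposable if $\|x\|_A=\sum_j\|x[j]\|_j$ for some norms $\|\cdot\|_j$ on $\mathbb R^{d_j}$. The corresponding sparsity index is*
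$$\sigma_{k,\mathcal G}(x)_A:=\min_{\Lambda\in \mathrm{GkS}}\|x_{\Lambda^c}\|_A .$$

The data are $y=\Phi x+e$ with $\|e\|_2\le\epsilon$. Ahsen and Vidyasagar [2] studied the decoder
$$\Delta_P(y):=\arg\min_z\|z\|_P\quad\text{s.t.}\quad\|y-\Phi z\|_2\le\epsilon \tag{1}$$
under the group restricted isometry property (GRIP). Their hypothesis and error bounds involve the equivalence constants between $\|\cdot\|_A$, the penalty $\|\cdot\|_P$ and $\|\cdot\|_2$.

Shao, Wei, Ye and Xing [1] treated every decomposable norm by Group Orthogonal Matching Pursuit (GOMP). Let $\delta_K$ be the maximum of $\big|\|\Phi z\|_2^2-1\big|$ over group $K$-sparse unit vectors $z$. Let $\kappa_A$ be the ratio of the largest to the smallest value of $\|z\|_A$ over group $k$-sparse unit vectors. A noiseless case of their main theorem reads as follows.

**Theorem 1** ([1], Theorem 2). *If $\delta_{k\alpha}+2\delta_{31k\alpha}\le1$, then $30k$ iterations of GOMP on $y=\Phi x$ give a vector $x^*$ with*
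$$\|x^*-x\|_A\le C\kappa_A\sqrt\alpha\;\sigma_{k,\mathcal G}(x)_A .$$

For groups of equal size, this hypothesis forces at least $\min\{n,31k\alpha\}$ measurements, and the constant still depends on the norm and on $\alpha$. In contrast, $O(k\log n)$ measurements give an absolute constant for the $l_1$-norm, and for sums of Euclidean norms on equal groups [3–5].

In the experiments of [1], the signal is drawn independently of a Gaussian matrix. This is the setting of instance optimality in probability [6], and it suggests a question. *Can every decomposable norm be handled in probability at the cost of the $l_1$-norm, and how small can the failure probability be at that cost?*

**Definition 2.** *Let $\eta>0$ and $0\le p<1$. We denote by $m_A(k,\eta,p)$ the least number of rows of a random matrix $\Phi$ for which some decoder $\Delta$ with group $k$-sparse values satisfies*
$$\mathbb P\big\{\|\Delta(\Phi x)-x\|_A>(1+\eta)\,\sigma_{k,\mathcal G}(x)_A\big\}\le p\qquad\text{for every }x\in\mathbb R^n .$$
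*The decoder may depend on $\Phi$ and on further randomness. All maps are assumed jointly measurable.*

Requiring sparse values changes only the constant. If an arbitrary decoder has constant $D$, then the best group $k$-sparse approximation of its output has constant $1+2D$.

Our encoder uses a positive definite matrix $M=\mathrm{diag}(M_1,\dots,M_g)$. The block $M_j$ depends only on $\|\cdot\|_j$ and $n$, and is supplied by Theorem 4 below. Let $W_1,W_2$ be independent $m\times n$ matrices with independent $\mathcal N(0,1)$ entries. Let $\Phi$ consist of the two blocks of rows $\Phi_i:=W_iM$. We use the decomposable penalty
$$\|z\|_P:=\sum_{j=1}^g\ \min_{z[j]=v+v'}\Big(\|v\|_j+\big(\sqrt{d_j}+\sqrt L\big)\|M_jv'\|_2\Big). \tag{2}$$

---

**Algorithm 1** Penalty minimization with one matching pursuit step

**Input:** $\Phi_1,\Phi_2$, $M$, the data $y_i=\Phi_ix+e_i$ $(i=1,2)$, $k$ and $\epsilon$.

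1. Let $\hat x$ minimize $\|z\|_P$ subject to $\|y_1-\Phi_1z\|_2\le\epsilon$.
2. Set $\tilde x=\hat x+\frac1m M^{-2}\Phi_2^{\top}(y_2-\Phi_2\hat x)$.
3. Let $\Lambda^*\in\mathrm{GkS}$ maximize $\|\tilde x_\Lambda\|_A$.

**Output:** $x^*=\tilde x_{\Lambda^*}$.

---

Ties are broken by a fixed rule. Step 1 is the program (1). Step 3 is a knapsack problem with integer capacity $k$, which dynamic programming solves in $O(gk)$ operations. Our main result is the following.

**Theorem 2.** *Let $\|\cdot\|_A$ be any decomposable norm, $0<\eta\le1$, $0<p\le1/2$ and $\tau:=\ln(1/p)$. Suppose that*
$$m\ge \frac{C_0}{\eta}\Big(kL+\sqrt{k\alpha\tau}+\tau\Big). \tag{3}$$
*Then, for every fixed $x$ and every fixed $e=(e_1,e_2)$ with $\|e\|_2\le\epsilon$, Algorithm 1 gives*
$$\|x^*-x\|_A\le(1+\eta)\,\sigma_{k,\mathcal G}(x)_A+\eta\,\epsilon \tag{4}$$
*with probability at least $1-p$. Each row of $\Phi$ has expected dual $A$-norm at most $3$.*

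The last sentence fixes the scale of $\Phi$, and hence the meaning of the noise term. For $p=n^{-10}$, say, Theorem 2 uses $O(\eta^{-1}k\log n)$ measurements, whatever the group sizes and the norm. Relative to Theorem 1, the count $k\alpha$ becomes $k\log n$ and the constant $\kappa_A\sqrt\alpha$ becomes $1+\eta$.

In exchange, the encoder is adapted to the norm, and the guarantee holds for each signal separately. The next theorem shows that the second change is necessary. It also shows that the term $\sqrt{k\alpha\tau}$ in (3) cannot be avoided by any encoder.

**Theorem 3.** *Suppose that all groups have size $\alpha$ and that $\alpha$ divides $k$. Let $\eta>0$, $0\le p\le1/20$ and $\tau:=\min\{\ln(1/p),k\}$. Then there is a decomposable norm for which*
$$m_A(k,\eta,p)\ge c\,\min\Big\{n,\ \frac{k+\sqrt{k\alpha\tau}}{\eta\sqrt L}\Big\}. \tag{5}$$

We record two consequences. The first determines the worst-case number of measurements.

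**Corollary 1.** *(a) For groups as in Theorem 3, let $0<\eta\le1$ and $e^{-k}\le p\le1/20$. Then*
$$\frac{cR}{\sqrt L}\le\sup_A m_A(k,\eta,p)\le CLR,\qquad R:=\min\Big\{n,\ \frac{k+\sqrt{k\alpha\ln(1/p)}}{\eta}\Big\}.$$
*(b) For fixed $\eta\in(0,1]$ and $k\le n^{0.99}$, the supremum of $m_A(k,\eta,1/4)$ over all group structures and all decomposable norms has the exact order $k\log n$.*

Part (a) combines Theorems 2 and 3 with $m_A\le n$. Part (b) combines Theorem 2 with the theorem of Do Ba, Indyk, Price and Woodruff [7]: randomized recovery in the $l_1$-norm, with a fixed constant and success probability $3/4$, needs $\Omega(k\log(n/k))$ measurements. Thus, in this range and at constant confidence, the $l_1$-norm is already a hardest decomposable norm. At high confidence, other norms can be polynomially harder.

The second consequence concerns estimating the norm itself.

**Corollary 2.** *For every decomposable norm, $O(\alpha L^2)$ random linear measurements of $x$ determine a number which lies in $[\|x\|_A/6,\ 21\|x\|_A]$ with probability at least $2/3$.*

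**Earlier work.** Uniform instance optimality for general norms is characterized by a null space property [8]. The closest randomized result we know is due to Backurs, Indyk, Price, Razenshteyn and Woodruff [9]. It bounds the number of measurements for a general norm through a doubling dimension and the size of a linear sketch of that norm. Theorem 2 makes no assumption about sketches. For $l_1$ and $l_2$, the dependence on $\eta$ was found in [10], and small failure probabilities for $l_2$ were studied in [11]. When all groups carry the same norm, results like Corollary 2 follow from [12] by adding groups together. That operation is not available when the norms differ.

Our proofs use several known ideas. Following a nonlinear Euclidean approximation by a Gaussian linear correction goes back to work of Mathé [13] and Heinrich [14] on sequence spaces and Sobolev embeddings. The matrices $M_j$ come from a variant of the $\ell$-position of Lewis [15] and Figiel and Tomczak-Jaegermann [16], together with Pisier's $K$-convexity estimate and John's theorem [17]. The norms in Theorem 3 are random norms of Gluskin type [18], and the reflection argument in Section 3 is in the spirit of [6,11]. The observation behind Theorem 2 is that the two stages lose the Gaussian averages of a group norm and of its dual. Suitable coordinates make the product of these averages nearly equal to the group size.

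Section 2 derives Theorem 2 and Corollary 2 from the existence of such coordinates, which is proved in Appendix A. Section 3 derives Theorem 3 from the properties of a norm constructed in Appendix B. Section 4 contains our conclusions.

## 2. Proof of Theorem 2

The letter $\xi$ denotes a standard Gaussian vector of the appropriate dimension, and a star denotes a dual norm.

**Definition 3.** *For a seminorm $f$ on a Euclidean space, set*
$$b(f):=\max_{\|v\|_2=1}f(v),\qquad w(f):=\mathbb Ef(\xi)+\sqrt L\,b(f).$$

By Gaussian concentration, $f(\xi)-\mathbb Ef(\xi)$ is subgaussian with variance parameter $b(f)^2$. The usual bound for subgaussian maxima therefore gives, for any family of at most $2n$ seminorms,
$$\mathbb E\max_i f_i(\xi)\le\max_i\mathbb Ef_i(\xi)+\sqrt{2L}\,\max_i b(f_i)\le3\max_i w(f_i). \tag{6}$$

We also use Gordon's theorem ([19]; see [3], Theorem 9.21). If $W$ is an $m\times n$ standard Gaussian matrix and $T$ is a subset of the unit sphere, then for $t>0$,
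$$\mathbb P\Big\{\inf_{h\in T}\|Wh\|_2\le\frac{m}{\sqrt{m+1}}-\mathbb E\sup_{h\in T}\langle\xi,h\rangle-t\Big\}\le e^{-t^2/2}. \tag{7}$$

The following theorem provides the coordinates. It is proved in Appendix A.

**Theorem 4.** *Let $\|\cdot\|$ be a norm on $\mathbb R^d$, where $d\le n$. There is a symmetric positive definite matrix $M$ such that the norm $f(v):=\|M^{-1}v\|$ and its dual $f^*(v)=\|Mv\|^*$ satisfy*
$$w(f^*)\le1,\qquad w(f)\le CdL,\qquad b(f)\le2\big(d+\sqrt{dL}\big). \tag{8}$$

**Proof of Theorem 2.** Let $M_j$ be given by Theorem 4 for $\|\cdot\|_j$. The substitution $x\mapsto Mx$ preserves group supports and transforms Algorithm 1 into the same algorithm with $M=I$. We may thus assume that $\Phi_i=W_i$ and that each $\|\cdot\|_j$ itself satisfies (8) with $d=d_j$. The assertion about the rows follows from (6), since $\|\xi\|_A^*=\max_j\|\xi[j]\|_j^*$.

Write $\sigma:=\sigma_{k,\mathcal G}(x)_A=\|x_{\Lambda_0^c}\|_A$ with $\Lambda_0\in\mathrm{GkS}$, and put $h:=x-\hat x$.

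*Step 1: the Euclidean error of $\hat x$.* The dual of the norm (2) is
$$\|v\|_P^*=\max_j\max\Big\{\|v[j]\|_j^*,\ \frac{\|v[j]\|_2}{\sqrt{d_j}+\sqrt L}\Big\}.$$
This is a maximum of $2g$ seminorms with $w\le1$, so $\mathbb E\|\xi\|_P^*\le3$.

Apply (7) with $t=\sqrt m/4$ to the set of unit vectors $v$ with $\|v\|_P\le\sqrt m/12$. With probability at least $1-e^{-m/32}\ge1-p/2$, all these vectors satisfy $\|W_1v\|_2\ge\sqrt m/4$. On this event,
$$\sqrt m\,\|v\|_2\le12\|v\|_P+4\|W_1v\|_2\qquad\text{for all }v\in\mathbb R^n. \tag{9}$$

Since $x$ is feasible, we have $\|W_1h\|_2\le2\epsilon$ and $\|x-h\|_P\le\|x\|_P$. The decomposability of $\|\cdot\|_P$ and the inequality $\|\cdot\|_P\le\|\cdot\|_A$ then give
$$\|h_{\Lambda_0^c}\|_P\le\|h_{\Lambda_0}\|_P+2\|x_{\Lambda_0^c}\|_P\le\|h_{\Lambda_0}\|_P+2\sigma .$$
By (2) and the Cauchy–Schwarz inequality,
$$\|h_{\Lambda_0}\|_P\le\Big(\sum_{G_j\subseteq\Lambda_0}\big(\sqrt{d_j}+\sqrt L\big)^2\Big)^{1/2}\|h\|_2\le3\sqrt{kL}\,\|h\|_2 .$$
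Hence $\|h\|_P\le6\sqrt{kL}\,\|h\|_2+2\sigma$. For $C_0$ large, (3) implies $72\sqrt{kL}\le\sqrt m/2$, and (9) yields
$$\sqrt m\,\|h\|_2\le48\sigma+16\epsilon. \tag{10}$$

*Step 2: the error of $\tilde x$ on group sparse sets.* Define
$$\nu(v):=\max_{\Lambda\in\mathrm{GkS}}\|v_\Lambda\|_A .$$
The third estimate in (8) and the Cauchy–Schwarz inequality give
$$b(\nu)\le B:=2\sqrt{k\alpha}+2\sqrt{kL}.$$
The second estimate in (8), together with (6), gives
$$\mathbb E\,\nu(\xi)\le k\,\mathbb E\max_j\frac{\|\xi[j]\|_j}{d_j}\le CkL .$$

Fix $W_1$ satisfying (9). Then $h$ is fixed, and we write $h=\|h\|_2u$ with $\|u\|_2=1$. Put
$$a:=W_2u,\qquad r:=y_2-W_2\hat x=\|h\|_2\,a+e_2 .$$
The vector $a$ is standard Gaussian in $\mathbb R^m$ and is independent of $W_2(I-uu^\top)$. We can therefore write
$$W_2^\top r=\langle a,r\rangle u+\|r\|_2\big(\xi-\langle u,\xi\rangle u\big),$$
with $\xi$ standard Gaussian in $\mathbb R^n$ and independent of $a$. It follows that
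$$\tilde x-x=\theta u+\frac{\|r\|_2}{m}\,\xi,\qquad
\theta:=\frac{\|h\|_2(\|a\|_2^2-m)+\langle a,e_2\rangle-\|r\|_2\langle u,\xi\rangle}{m}. \tag{11}$$

We have $m\ge\tau\ge\ln2$. By Gaussian and chi-square concentration, the four inequalities
$$\big|\|a\|_2^2-m\big|\le C\sqrt{m\tau},\qquad|\langle a,e_2\rangle|\le C\sqrt\tau\,\epsilon,$$
$$|\langle u,\xi\rangle|\le C\sqrt\tau,\qquad\nu(\xi)\le C\big(kL+B\sqrt\tau\big)$$
hold together with probability at least $1-p/2$. Combined with (10), they imply
$$\|r\|_2\le C(\sigma+\epsilon),\qquad|\theta|\le C\sqrt\tau\,(\sigma+\epsilon)/m .$$
Note that $\nu(u)\le B$ and $B\sqrt\tau\le2\sqrt{k\alpha\tau}+kL+\tau$. From (11) and (3), with $C_0$ large enough, we obtain
$$\nu(\tilde x-x)\le C\,\frac{kL+B\sqrt\tau}{m}\,(\sigma+\epsilon)\le\frac\eta3(\sigma+\epsilon). \tag{12}$$
The total probability of the excluded events is at most $p$.

*Step 3: the selection of groups.* Let $\nu_0:=\nu(\tilde x-x)$. By the choice of $\Lambda^*$,
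$$\|x_{\Lambda^*}\|_A\ge\|\tilde x_{\Lambda^*}\|_A-\nu_0\ge\|\tilde x_{\Lambda_0}\|_A-\nu_0\ge\|x_{\Lambda_0}\|_A-2\nu_0 .$$
By decomposability,
$$\|x^*-x\|_A=\|(\tilde x-x)_{\Lambda^*}\|_A+\|x\|_A-\|x_{\Lambda^*}\|_A\le\sigma+3\nu_0 .$$
Together with (12), this proves (4). □

**Proof of Corollary 2.** We use the exponential rescaling of [20]. Assume $\|x\|_A=1$, which is possible by homogeneity. Let $E_1,\dots,E_g$ be independent standard exponential variables, and set $x'[j]:=x[j]/E_j$. Linear measurements of $x'$ are random linear measurements of $x$.

The variable $\max_j\|x'[j]\|_j$ has the law of $1/E_1$. It therefore lies in $[1/3,20]$ with probability at least $0.9$.

Next, all $E_j$ exceed $1/(20n)$ with probability at least $0.95$, and
$$\mathbb E\big[E_j^{-1}\mathbf 1_{E_j\ge1/(20n)}\big]\le1+\ln(20n).$$
By Markov's inequality, $\|x'\|_A\le C_2L$ with probability at least $0.9$, for some $C_2\ge1$.

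Apply (12) to $x'$ with $k=\alpha$, $\epsilon=0$, $p=0.1$ and $\eta=1/(2C_2L)$. This takes $O(\alpha L^2)$ measurements and gives $\|\tilde x[j]-x'[j]\|_j\le1/6$ for all $j$. Thus $\max_j\|\tilde x[j]\|_j\in[1/6,21]$ with probability at least $0.7$. □

## 3. Proof of Theorem 3

In this section, $k=s\alpha$. Given an integer $q$ with $1\le q\le n/k$, fix disjoint sets $\Lambda_1,\dots,\Lambda_q$, each a union of $s$ groups. Let $E$ be the space of signals supported on their union, and let $\gamma$ be the standard Gaussian measure on $E$.

We need a norm for which every large subspace of $E$ contains a short vector that is large on one $\Lambda_i$ and small elsewhere. Its construction is given in Appendix B.

**Theorem 5.** *There is a decomposable norm, with $\|v\|_\infty\le\|v\|_j\le\|v\|_2$ for all $j$, which has the following properties.*

1. *$\int\|\xi\|_A\,d\gamma(\xi)\le C_1qs\sqrt L$.*
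2. *Let $\Pi$ be an orthogonal projection with range in $E$, and suppose that $\sum_{a\in\Lambda_i}\Pi_{aa}\ge k/2$. Then the range of $\Pi$ contains a vector $h$ with*
$$\|h\|_2^2\le s,\qquad\|h_{\Lambda_i}\|_A\ge\frac s8,\qquad\|h_{\Lambda_i^c}\|_A\le C_1qs\sqrt{L/\alpha}. \tag{13}$$

**Proof of Theorem 3.** First, $m_A\ge k$ for every norm. Indeed, success on a signal supported on a fixed union of $s$ groups means exact recovery. If $\Phi$ has fewer than $k$ rows, it has a nonzero kernel vector with that support. Each line parallel to this vector contains at most one recovered signal. The recovered signals then form a null set, which contradicts $p<1$ by Fubini's theorem.

Set
$$Q:=\frac{\max\{1,\sqrt{\tau/s}\}}{500\,C_1\eta\sqrt L},\qquad q:=\big\lfloor\min\{n/k,\,Q\}\big\rfloor .$$
Since $k\sqrt{\tau/s}=\sqrt{k\alpha\tau}$, it suffices to prove $m_A\ge\frac18\min\{n,kQ\}$. If $q=0$, this follows from $m_A\ge k$. Let $q\ge1$, take the norm of Theorem 5, and suppose that a scheme as in Definition 2 has at most $qk/4$ rows. We derive a contradiction.

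Put $K:=8C_1qs\sqrt L$. By Markov's inequality, $\gamma\{\|\xi\|_A\le K\}\ge7/8$. For each $i$, fix $z_i$ supported on $\Lambda_i$ whose norm on each of its $s$ groups exceeds $(2+\eta)(K+n)$. For a realization of $(\Phi,\Delta)$, let $F_i\subseteq E$ be the set of $\xi$ such that the decoder fails on $z_i+\xi$. Fubini's theorem gives
$$\mathbb E\,\frac1q\sum_{i=1}^q\gamma(F_i)\le p. \tag{14}$$

Fix a realization. Suppose that $\xi,\xi'\in E\setminus F_i$ have $A$-norms at most $K+n$, and that $\Phi\xi=\Phi\xi'$. We claim that
$$\|(\xi-\xi')_{\Lambda_i}\|_A\le\eta\big(\|\xi_{\Lambda_i^c}\|_A+\|\xi'_{\Lambda_i^c}\|_A\big). \tag{15}$$
The signals $z_i+\xi$ and $z_i+\xi'$ have a common output $x^*$, and its error is at most $(1+\eta)(K+n)$. By the choice of $z_i$, the vector $x^*$ is nonzero on every group in $\Lambda_i$. Being group $k$-sparse, it vanishes outside $\Lambda_i$. Success on $z_i+\xi$ now implies
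$$\|z_i+\xi_{\Lambda_i}-x^*\|_A+\|\xi_{\Lambda_i^c}\|_A\le(1+\eta)\|\xi_{\Lambda_i^c}\|_A .$$
The same holds for $\xi'$, and the triangle inequality proves (15).

Let $\Pi$ be the orthogonal projection onto $E\cap\ker\Phi$. Its trace is at least $3qk/4$, and $0\le\Pi_{aa}\le1$. Hence at least $q/2$ indices $i$ satisfy $\sum_{a\in\Lambda_i}\Pi_{aa}\ge k/2$. We bound $\gamma(F_i)$ from below for each such index.

*Case 1: $\tau\ge5s$.* Take $h$ from (13) and set $t:=\sqrt{\tau/(2s)}$. Since $\tau\le k$, we have $t\le\sqrt\alpha$. Let $\|\xi\|_A\le K$ and $\xi':=\xi+th$. Then
$$\|\xi'\|_A\le K+t\sqrt{qs}\,\|h\|_2\le K+n,\qquad\|\xi'_{\Lambda_i^c}\|_A\le K+K/8 .$$
The left side of (15) is at least $ts/8$. The right side is at most
$$3\eta K=24C_1\eta qs\sqrt L\le\frac{24\sqrt2}{500}\,ts<\frac{ts}8 .$$
Thus $\xi\in F_i$ or $\xi+th\in F_i$, and so
$$\gamma(F_i)+\gamma(F_i-th)\ge\frac78 .$$
By the Cauchy–Schwarz inequality,
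$$\gamma(F_i-th)=\int_{F_i}e^{t\langle h,\xi\rangle-t^2\|h\|_2^2/2}\,d\gamma(\xi)\le\gamma(F_i)^{1/2}e^{t^2s/2}.$$
The right side also bounds $\gamma(F_i)$. Therefore
$$\gamma(F_i)\ge(7/16)^2e^{-t^2s}\ge\tfrac16e^{-\tau/2}.$$
Now (14) gives $e^{-\tau}\ge p\ge\frac1{12}e^{-\tau/2}$. This means $\tau\le2\ln12<5$, a contradiction.

*Case 2: $\tau<5s$.* Let $\xi$ have law $\gamma$. The reflected vector $\xi':=\xi-2\Pi\xi$ has the same law and the same measurements. Put
$$Z:=\sum_{a\in\Lambda_i}|(\Pi\xi)_a|,\qquad\Sigma:=\sum_{a\in\Lambda_i}\sqrt{\Pi_{aa}}\ge\frac k2 .$$
Since $(\Pi\xi)_a$ has law $\mathcal N(0,\Pi_{aa})$, we have $\mathbb EZ=\sqrt{2/\pi}\,\Sigma$ and $\mathbb EZ^2\le\Sigma^2$. The Paley–Zygmund inequality shows that $Z\ge\mathbb EZ/10$ with probability at least $0.81\cdot2/\pi>1/2$.

Each group norm dominates the maximum norm. Hence, with probability at least $1/4$, we have both $\|\xi\|_A,\|\xi'\|_A\le K$ and
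$$\|(\xi-\xi')_{\Lambda_i}\|_A\ge\frac{2Z}{\alpha}\ge\frac s{13}.$$
On this event, the right side of (15) is at most
$$2\eta K=16C_1\eta qs\sqrt L\le\frac{16\sqrt5}{500}\,s<\frac s{13}.$$
So $\xi$ or $\xi'$ belongs to $F_i$, and $\gamma(F_i)\ge1/8$. Now (14) gives $p\ge1/16$, a contradiction.

Consequently $m_A>qk/4\ge\frac18\min\{n,kQ\}$, which proves (5). □

## 4. Conclusions

Every decomposable norm admits robust instance optimal recovery in probability, with a constant arbitrarily close to one, from $O(k\log n)$ Gaussian measurements in suitable coordinates. Up to logarithms, the group size enters only through the confidence level. For equal groups and $p\ge e^{-k}$, the worst-case number of measurements is $\min\{n,\eta^{-1}(k+\sqrt{k\alpha\ln(1/p)})\}$ up to logarithmic factors. The change between the two regimes occurs when $\ln(1/p)$ is about the number $k/\alpha$ of active groups.

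We have not closed the logarithmic gaps for a prescribed group size. In particular, our bounds for the confidence term differ by a factor $\sqrt{\log n}$. We also do not study the cost of computing the matrices $M_j$, or whether the convex program in Algorithm 1 can be replaced by a greedy iteration.

## Appendix A

We use two classical results; see [17], Chapters 2 and 3.

*John's theorem.* For every norm on $\mathbb R^d$, there is an invertible matrix $J$ with $\|Jv\|\le\|v\|_2\le\sqrt d\,\|Jv\|$ for all $v$.

*Pisier's inequality.* Let $Y$ be a normed space of dimension $N$, and let $F(\xi)$ be a square integrable $Y$-valued function of a standard Gaussian vector. Its linear part $\mathcal RF(\xi):=\sum_a\xi_a\,\mathbb E[\xi_aF(\xi)]$ satisfies
$$\big(\mathbb E\|\mathcal RF\|_Y^2\big)^{1/2}\le C\ln(1+N)\,\big(\mathbb E\|F\|_Y^2\big)^{1/2}. \tag{A1}$$

Fix a norm on $\mathbb R^d$ with $d\le n$. For a matrix $S$ with $d$ rows, let $w(S)$ and $w^*(S)$ be the values of $w$ at the seminorms $v\mapsto\|Sv\|$ and $v\mapsto\|Sv\|^*$. The next lemma runs the $\ell$-position argument with a maximum of $n$ Gaussian vectors. This is why only one logarithm appears in (3).

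**Lemma A1.** *There is an invertible $d\times d$ matrix $T$ with $w(T)\le C$ and $w^*(T^{-\top})\le CdL$.*

**Proof.** Let $\xi^1,\dots,\xi^n$ be independent standard Gaussian vectors in $\mathbb R^d$. Then
$$\beta(S):=\mathbb E\max_{i\le n}\|S\xi^i\|$$
is a norm on $d\times d$ matrices. Choose $T$ maximizing $|\det T|$ subject to $\beta(T)\le1$.

Clearly $\mathbb E\|T\xi\|\le1$. For $\|u\|^*\le1$, we also have
$$1\ge\mathbb E\max_i|\langle T^\top u,\xi^i\rangle|\ge c\sqrt L\,\|T^\top u\|_2 .$$
These two bounds give $w(T)\le C$.

For any $S$ and $t>0$, the maximality of $T$ implies $\det(I+tT^{-1}S)\le(1+t\beta(S))^d$. Differentiating at $t=0$, we find
$$\operatorname{tr}(T^{-1}S)\le d\,\beta(S). \tag{A2}$$

First take $S=v\zeta^\top$ with $\|v\|=\|\zeta\|_2=1$. Then $\beta(S)\le\sqrt{2L}$, and (A2) gives
$$\max_{\|\zeta\|_2=1}\|T^{-\top}\zeta\|^*\le d\sqrt{2L}. \tag{A3}$$

Next choose a measurable map $\varphi$ with $\|\varphi(\xi)\|\le1$ and $\langle T^{-\top}\xi,\varphi(\xi)\rangle=\|T^{-\top}\xi\|^*$. Take $S:=\mathbb E[\varphi(\xi)\xi^\top]$, so that
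$$\operatorname{tr}(T^{-1}S)=\mathbb E\|T^{-\top}\xi\|^* .$$
Let $Y=(\mathbb R^d)^n$ with the norm $\max_i\|v^i\|$. The function $F=(\varphi(\xi^1),\dots,\varphi(\xi^n))$ takes values in the unit ball of $Y$. By independence, its linear part is $(S\xi^1,\dots,S\xi^n)$. Thus (A1) gives $\beta(S)\le C\ln(1+nd)\le CL$.

By (A2), $\mathbb E\|T^{-\top}\xi\|^*\le CdL$. Together with (A3), this proves the lemma. □

**Proof of Theorem 4.** We use two elementary properties of $w$ and $w^*$.

First, each of the two terms of $w(S)$ depends only on $SS^\top$ and is monotone in the positive semidefinite order. For the expectation, this follows by adding an independent centered Gaussian vector and applying Jensen's inequality. For the maximum, it follows from
$$\max_{\|v\|_2=1}\|Sv\|=\max_{\|u\|^*\le1}\|S^\top u\|_2 .$$
The same is true for $w^*$. Second, the triangle inequality gives $w^*([S_1\ S_2])\le w^*(S_1)+w^*(S_2)$ for matrices placed side by side.

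Let $T_1$ be the matrix of Lemma A1, and let $T_2=J$ be given by John's theorem. Then $\|T_2^{-\top}v\|^*\le\sqrt d\,\|v\|_2$. The numbers $a_i:=2w^*(T_i^{-\top})$ therefore satisfy
$$a_1\le CdL,\qquad a_2\le2\big(d+\sqrt{dL}\big).$$
Define the positive definite matrix $M$ by
$$M^2:=a_1^{-2}T_1^{-\top}T_1^{-1}+a_2^{-2}T_2^{-\top}T_2^{-1}.$$
The two properties give
$$w(f^*)=w^*(M)\le a_1^{-1}w^*(T_1^{-\top})+a_2^{-1}w^*(T_2^{-\top})=1 .$$
Moreover, $M^{-2}\preceq a_i^2T_iT_i^\top$ for $i=1,2$. The case $i=1$ yields $w(f)\le a_1w(T_1)\le CdL$. The case $i=2$ yields $b(f)\le a_2$. This proves (8). □

## Appendix B

**Proof of Theorem 5.** Let $N:=30n^3$. For $j\le g$ and $l\le N$, choose independent vectors $v_{j,l}$ uniformly from $\{-\alpha^{-1/2},\alpha^{-1/2}\}^\alpha$. Set
$$\|v\|_j:=\max\Big\{\|v\|_\infty,\ \max_{l\le N}|\langle v_{j,l},v\rangle|\Big\}.$$
This norm is a maximum of the absolute values of $N+\alpha$ functionals, each of Euclidean length one. Hence it lies between $\|v\|_\infty$ and $\|v\|_2$, and
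$$\mathbb E\|\xi\|_j\le\sqrt{2\ln(2N+2\alpha)}\le C\sqrt L .$$
So the first property holds for every choice of the vectors. We show that the second holds with positive probability.

*A fixed projection.* Fix $i$ and a projection $\Pi$ as in the statement, and condition on all $v_{j,l}$ with $G_j\not\subseteq\Lambda_i$. Let $u_l\in E$ equal $v_{j,l}$ on each group $G_j\subseteq\Lambda_i$ and vanish elsewhere. The vectors $u_1,\dots,u_N$ are independent, and $\|u_l\|_2^2=s$. By the definition of the norm,
$$\|(\Pi u_l)_{\Lambda_i}\|_A\ge\sum_{G_j\subseteq\Lambda_i}\langle v_{j,l},(\Pi u_l)[j]\rangle=\langle u_l,\Pi u_l\rangle .$$
The right side lies in $[0,s]$ and has mean $\alpha^{-1}\sum_{a\in\Lambda_i}\Pi_{aa}\ge s/2$. It is therefore at least $s/4$ with probability at least $1/3$.

At most $2nN$ unit functionals define the norms of the groups outside $\Lambda_i$. Each of them, regarded as a vector $v\in\mathbb R^n$, is fixed under our conditioning. Hoeffding's inequality gives
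$$\mathbb P\{|\langle v,\Pi u_l\rangle|>t\}=\mathbb P\{|\langle\Pi v,u_l\rangle|>t\}\le2e^{-\alpha t^2/2}.$$
Take $t=\sqrt{2\ln(24nN)/\alpha}$, and recall that $\Pi u_l$ is supported on at most $qs$ groups. A union bound shows that, with probability at least $1/3-1/6=1/6$,
$$\|(\Pi u_l)_{\Lambda_i}\|_A\ge\frac s4\qquad\text{and}\qquad\|(\Pi u_l)_{\Lambda_i^c}\|_A\le Cqs\sqrt{L/\alpha}. \tag{A4}$$

The events just used depend only on $u_l$ and on the vectors we conditioned on. They are thus conditionally independent for different $l$. The probability that no $l$ satisfies (A4) is at most $e^{-N/6}$.

*All projections.* For each $i$, choose a maximal $1/(8n)$-separated set, in the operator norm, among the projections admissible for $i$. By the volumetric estimate, it has at most $(17n)^{n^2}$ elements. Since
$$n\,(17n)^{n^2}e^{-5n^3}<1,$$
we can fix the vectors $v_{j,l}$ so that, for every $i$ and every member of its net, some $l$ satisfies (A4).

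Finally, let $\Pi$ be any projection admissible for $i$. Take $\Pi'$ in the net within distance $1/(8n)$ of $\Pi$, and take $l$ satisfying (A4) for $\Pi'$. Put $h:=\Pi u_l$. Then $\|h\|_2^2\le s$ and
$$\|h-\Pi'u_l\|_A\le\sqrt{qs}\,\|h-\Pi'u_l\|_2\le\frac{qs}{8n}\le\frac1{8\alpha}.$$
Together with (A4), this gives (13) for a sufficiently large $C_1$. □
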